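# Instance-Optimal Root Cause Analysis of Outliers in Unknown Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Root Cause Analysis (RCA) often has to work from one anomalous observation, a history of normal observations, and no causal graph. Ranking the variables by anomaly score is known to be justified when the graph is a polytree and the observation satisfies a typicality condition. This leaves open what is possible in other graphs without parametric assumptions, and whether a cleverer method could extract more from the same data. We answer both questions. We score each variable by the largest empirical surprise of its value given a few other values, and consider its gap $\Delta$ to the top score. For every DAG, all mechanisms, every fault and every sample size, $Ke^{-\Delta}$ is a $p$-value for the variable being the root cause. Here $K\le (nq)^{d+1}$ for $n$ variables with $q$ values and a root cause with at most $d$ parents. Conversely, on every individual system, any method that guarantees to miss the root cause with probability at most $\alpha$ must, with high probability, retain all variables with gap below $\log(1/\alpha)-O(\log K)$. The score gap thus measures the evidence available to any method, up to an additive term whose order $d\log n$ we show to be unavoidable. Both directions extend to partial structural knowledge, to several root causes, and to real-valued variables with regular densities.

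## 1 Introduction

A fault in one component of a system typically makes many components look anomalous, and repair requires knowing where it began. In causal terms, one mechanism of a causal Bayesian network has been replaced, and RCA must say which. The hardest common case provides a single anomalous sample and no graph.

One group of methods takes the graph as given. It attributes the anomaly through counterfactual contributions [2] or through interventions in a fitted model [3]. A second group does without it. Ikram et al. [4] use many anomalous samples. Li et al. [5] and Schkoda and Janzing [6] need only one, but assume linear equations. Guo et al. [7] treat mean shifts in nonlinear models, with asymptotic guarantees that require the Markov equivalence class and the regression functions to be estimated consistently.

Our starting point is the work of Orchard et al. [1]. Their SCORE ORDERING algorithm ranks variables by marginal anomaly score, and they bound the probability that the root cause trails the top score by $\Delta$ by $n\,d_{\max}e^{-\Delta}$, where $d_{\max}$ is the maximum in-degree. The bound is nonparametric. However, it needs a polytree, exact scores, and a condition on the observed sample called score typicality. The marginal tests in the follow-up work [8] keep these assumptions, and marginal scores can indeed mislead in other graphs [5, 9]. Ebtekar et al. [9] obtain propagation laws for general DAGs using uncomputable scores. None of these works determines how much evidence about the root cause the data contain.

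### 1.1 Our contributions

We show that ordering scores is the right approach in every DAG, provided each variable is scored in the context that makes it most surprising. Section 2 defines these scores, which only require counting. Section 3 proves the following.

- **Validity (Theorem 3.2).** The root cause is close to the top score in finite samples. We assume neither typicality nor faithfulness nor any form for the mechanisms.
- **Optimality (Theorem 3.5).** With high probability, whatever another valid method rules out, the score gap rules out too, at a comparable level and from the same samples. This holds on each system, even against a method designed for that system. It yields a necessary and sufficient condition for identifying the root cause.
- **Extensions and limits (Sections 3.4 and 3.5).** Both theorems cover several root causes and real-valued variables. The order of the slack between them in $n$ and $d$ cannot be improved, and some bound on the in-degree of the root cause is necessary.

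Our validity proof uses exchangeability within cells, as in Mondrian conformal prediction [12], and normalises a maximised likelihood as in [15]. The optimality theorem is in the spirit of universality results for conformal prediction [13, 14]. The device of perturbing the data distribution at a rate inverse to the sample size also appears in that literature. Hore and Ramdas [11] prove a universality theorem for a different RCA problem, finding the data stream that changes first. There, each valid method is represented by *some* score. Here, *one explicit* score competes with every valid method.

## 2 Preliminaries

Let $X_1,\dots,X_n$ each take $q\ge2$ values; real-valued variables follow in Section 3.4. The normal and anomalous distributions come from a causal Bayesian network (CBN) in which the mechanism of the root cause $r$ is replaced:

$$P(x)=\prod_{i}P(x_i\mid pa_i),\qquad \tilde P(x)=\tilde P(x_r\mid pa_r)\prod_{i\ne r}P(x_i\mid pa_i).$$

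All mechanisms are arbitrary, and zero probabilities are allowed. We observe independent samples $x^1,\dots,x^N\sim P$, with $N\ge1$, and $x=x^0\sim\tilde P$. The symbols $\Pr$ and $\mathbb E$ refer to this experiment. We write $T+k$ for $T\cup\{k\}$.

**Definition 2.1 (Explanation).** An explanation is a pair $(T,k)$ with $k\notin T\subseteq\{1,\dots,n\}$. It is *correct* for $(P,\tilde P)$ if $X_T$ has the same distribution under both, and $\tilde P(\cdot\mid y_{T+k})=P(\cdot\mid y_{T+k})$ whenever both sides are defined.

**Lemma 2.2 (Explanations describe mechanism changes).** *If $r$ is the root cause, then $(PA_r,r)$ is correct. Conversely, if $(T,k)$ is correct for a pair of distributions, then this pair arises from a CBN with root cause $k$ and $PA_k=T$.*

Correctness survives marginalising out variables outside $T+k$. Hidden variables are therefore allowed, as long as the root cause and its parents are observed.

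We encode structural knowledge as a list $\mathcal E$ of $M$ explanations. It contains $(PA_r,r)$ and at least one explanation for each variable, and all its entries have $|T|\le d$. A known graph gives $M=n$. If we know only that the root cause has at most $d$ parents, we use the *full list* of all such pairs, with $M\le n^{d+1}$. The other in-degrees are unrestricted. Put

$$K:=M\,q^{d+1}.$$

**Definition 2.3 (Valid method).** A method maps the samples, possibly at random, to a shortlist $C\subseteq\{1,\dots,n\}$. It is *$\alpha$-valid* if $\Pr(k\notin C)\le\alpha$ for every $(T,k)\in\mathcal E$ and every pair of distributions for which $(T,k)$ is correct.

This includes methods that either name one variable or abstain, with abstention counted as returning all variables.

### 2.1 Anomaly score

For a set $B$ of variables, count the samples that agree with the anomaly on $B$, including the anomaly itself:

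$$c(B):=\big|\{a\in\{0,\dots,N\}:x^a_B=x_B\}\big|\ \ge 1 .$$

The conditional score, the *context score* and the *score gap* of variable $k$ are

$$\hat S(x_k\mid x_T):=\log\frac{c(T)}{c(T+k)},\qquad S_k:=\max_{T:\,(T,k)\in\mathcal E}\hat S(x_k\mid x_T),\qquad \Delta_k:=\max_j S_j-S_k .$$

For $T=\emptyset$ we obtain a marginal score $\hat S(x_k)$. It is within $\log q$ of the estimator in [1] when values are ranked by empirical rarity. A context that never occurred in the normal data gives score zero, so nothing is extrapolated.

**Example 2.4 (Load without demand).** Let demand $X_1$, load $X_2$ and an alert $X_3$ be binary:

- $X_1=1$ with probability $\eta$.
- $X_2=1$ if $X_1=1$, and otherwise with probability $\eta^3$.
- $X_3=1$ if $(X_1,X_2)=(0,1)$, and otherwise with probability $\eta^2$.

A fault forces $X_2=1$, so we usually observe $(0,1,1)$. Let $\eta\to0$ with $N=\lceil\eta^{-a}\rceil$, and measure scores in units of $\log(1/\eta)$. The marginal scores of $X_2$ and $X_3$ tend to $\min(a,1)$ and $\min(a,2)$, so for $a>1$ they blame the alert. With the full list and $d=1$, the context scores tend to

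$$S_1=\min(a,3)-\min(a,1),\qquad S_2=\min(a,3),\qquad S_3=\min(a,2).$$

The root cause wins once $a>2$. We will see that no valid method can do with $a<2$.

All proofs are in Appendix A.

## 3 Root cause analysis from score gaps

### 3.1 Anomalies in arbitrary DAGs

We first bound how anomalous the whole observation can look, to any detector, in terms of the score of the root cause. A *detector* assigns to each sample a number $\Lambda_a\ge0$. It uses one rule for all $a$, applied to $x^a$ and the unordered collection of all $N+1$ samples. Let $\bar\Lambda$ be the mean of these numbers, and read $0/0$ as $0$.

**Lemma 3.1 (An incident is rarely more surprising than its root cause).** *If $(T,r)$ is correct, then every detector satisfies*

$$\mathbb E\Big[\frac{\Lambda_0}{\bar\Lambda}\;e^{-\hat S(x_r\mid x_T)}\Big]\le q^{|T|}.$$

This is a finite-sample, computable counterpart of randomness conservation [9, 10]. It takes over the role of score typicality.

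### 3.2 Shortlist of root causes via context scores

Taking the top context score as the detector gives the first half of our result.

**Theorem 3.2 (Score gaps give $p$-values).** *For every DAG, all mechanisms, every fault and every $N$,*

$$\mathbb E\,e^{\Delta_r}\le K,\qquad\text{and hence}\qquad \Pr(\Delta_r\ge t)\le Ke^{-t}.$$

*In particular, Algorithm 1 is $\alpha$-valid.*

> **Algorithm 1 (Context Ordering).**
> **Require:** samples $x^0,\dots,x^N$, list $\mathcal E$, level $\alpha$.
> 1. For each $(T,k)\in\mathcal E$, count $c(T)$ and $c(T+k)$.
> 2. Compute the context scores $S_k$ and the gaps $\Delta_k$.
> 3. **Return** $\{k:\Delta_k\le\log(K/\alpha)\}$.

The running time is $O((d+1)MN)$. The root cause wins by a wide margin whenever no small set of other variables already predicts its value.

**Proposition 3.3 (Margin of the root cause).** *Let $g$ be the minimum of $\hat S(x_r\mid x_W)$ over all $W\not\ni r$ with $|W|\le d+1$. With probability at least $1-n^{d+2}q^{2d+2}e^{-t}$, every $k\ne r$ has $S_r-S_k>g-t$.*

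In the setting of [1], marginal scores suffice, whatever the in-degrees, and typicality can be dropped.

**Corollary 3.4 (Polytrees without typicality).** *If any two nodes are joined by at most one directed path, as in a polytree, then for every fault and every $N$,*

$$\Pr\Big(\max_{k\ne r}\hat S(x_k)\ge\hat S(x_r)+t\Big)\le (n-1)\,q\,e^{-t}.$$

### 3.3 Optimality of score gaps

Algorithm 1 uses only a few counts. Another method might run causal discovery, fit a generative model, or have the true $P$ and $\tilde P$ built in as a guess. Our main theorem says that it gains little if it is to remain valid.

**Theorem 3.5 (No valid method can discard a variable with a small gap).** *Fix any system $(P,\tilde P)$ with $(PA_r,r)\in\mathcal E$, any $N$, and any $\alpha$-valid method with output $C$. Let $\delta\in(0,1)$ and $L=4\log(8M/\delta)$. With probability at least $1-2\delta$,*

$$C\ \supseteq\ \Big\{k:\ \Delta_k\le\log\frac1\alpha-\log\frac{6KL^4}{\delta^2}\Big\}.$$

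*Moreover, let $\mathcal G$ be a set of Markov equivalent DAGs containing the true one, and let $\mathcal E$ list the pairs $(PA_k,k)$ occurring in $\mathcal G$. Then the conclusion also holds for methods that are valid only for CBNs on graphs in $\mathcal G$.*

Theorems 3.2 and 3.5 place the same threshold, $\log(1/\alpha)\pm O(\log (K/\delta))$, on the same statistic. Variables above it can be discarded, and variables below it cannot. Equivalently, Algorithm 1 at level $6K^2L^4\alpha/\delta^2$ returns a subset of $C$ with probability at least $1-2\delta$. The loss does not depend on $N$, on the mechanisms, or on the strength of the anomaly. The second part of the theorem covers a known graph and a known equivalence class.

The proof constructs, for each explanation in $\mathcal E$, a twin system in which that explanation is correct. In the twin, the observed incident also occurs spontaneously, at rate $1/(N+1)$, which $N$ normal samples cannot exclude. The score gap then bounds the likelihood ratio between the truth and the twin.

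**Corollary 3.6 (When the root cause is identifiable).** *Fix $n,q,\mathcal E$, and consider a sequence of systems with root cause $r$ and a sequence of sample sizes. The following are equivalent:*

1. *Some methods, valid at levels tending to zero, return $\{r\}$ with probability tending to one.*
2. *$\min_{k\ne r}\Delta_k\to\infty$ in probability.*
3. *Algorithm 1, at suitable levels tending to zero, returns $\{r\}$ with probability tending to one.*

Theorem 3.5 is informative for small $\alpha$. When the obstacle is a short history, there is also a bound at every level, with no dependence on $n$.

**Proposition 3.7 (Discarding a variable requires a precedent).** *Let $(T,k)\in\mathcal E$, and let $y$ be a value of $X_{T+k}$ with $\tilde P(y)>0$ and $P(y_T)>0$. Every $\alpha$-valid method satisfies*

$$\Pr(k\notin C\mid x_{T+k}=y)\le\frac{\alpha}{P(y_T)}+N\,P(y).$$

Take the full list and $T=\emptyset$. Clearing a variable whose value has normal probability $e^{-s}$ then takes of order $e^{s}$ normal samples, *for any method*. This proves the claim at the end of Example 2.4.

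It also bears on the ties reported in [1], where many metrics of a cloud application exceed everything in the normal period. If such values have probability well below $1/N$, a better estimator cannot break the tie. Breaking it requires structural knowledge, or an assumption such as linearity that permits extrapolation.

### 3.4 Several root causes and real-valued variables

An explanation with $j$ root causes is a sequence $\sigma=(T_1,r_1,\dots,T_j,r_j)$ with $r_i\notin T_i$ and $F_i:=T_i+r_i\subseteq T_{i+1}$. Here $F_0:=\emptyset$ and $T_{j+1}:=\{1,\dots,n\}$. It blames the set $R(\sigma)=\{r_1,\dots,r_j\}$. It is correct if

$$\tilde P(y_{T_i}\mid y_{F_{i-1}})=P(y_{T_i}\mid y_{F_{i-1}}),\qquad i=1,\dots,j+1,$$

whenever both sides are defined. Its score is $\sum_i\hat S(x_{r_i}\mid x_{T_i})$.

Let $\mathcal E$ list $M$ explanations, each with $1\le j\le m$ and $|F_j|-j\le d$. The score $S_R$ of a set $R$ is the largest score of an explanation in $\mathcal E$ that blames it, and $\Delta_R$ is its gap to the top score. A method now returns a shortlist of sets, and validity is defined as before. The full list has $M\le(2n)^{m+d}$. It contains a correct explanation blaming the true set whenever at most $m$ root causes have at most $d$ other parents in total.

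**Theorem 3.8 (Several root causes).** *Suppose $\mathcal E$ contains a correct explanation blaming $R$. Then Theorem 3.2 and the first part of Theorem 3.5 hold for sets in place of variables, with $K=Mq^{m+d}$ and with $L^4$ replaced by $L^{4m}$, where $L=4\log(8mM/\delta)$.*

Now return to one root cause and let the variables take values in $[0,1]$. Call a positive function *$\beta$-regular* if its logarithm is $\beta$-Lipschitz in each coordinate. Let $\mathcal C(\beta,\kappa)$ be the class of systems with $(PA_r,r)\in\mathcal E$ in which

- the normal mechanism of the root cause has a $\beta$-regular density $p(x_r\mid pa_r)$, and
- its replacement has a density bounded by $\kappa$.

All other mechanisms are arbitrary Markov kernels. We compute the scores after cutting $[0,1]$ into $q\ge\max\{3,(d+1)\beta\}$ equal intervals.

**Theorem 3.9 (Real-valued variables).** *On $\mathcal C(\beta,\kappa)$ we have $\mathbb E\,e^{\Delta_r}\le e\kappa K$. Suppose in addition that $P$ has a $\beta/6$-regular density. Then the first part of Theorem 3.5 holds, with $e\kappa K$ in place of $K$, for every method that is $\alpha$-valid on $\mathcal C(\beta,\kappa)$, even if it uses the unrounded data.*

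Regularity enters the threshold only through $O((d+1)\log\beta)$, whereas a $\beta$-regular mechanism admits scores of order $\beta$.

### 3.5 Limitations that every method shares

With the full list, our two thresholds are $O((d+1)\log(nq))$ apart for fixed $\delta$. No algorithm can close this distance.

**Proposition 3.10 (The slack is necessary).** *Take the full list with $q=2$, $d\ge1$ and $n=dw+2$, where $w\ge3$, and let $N$ be large enough. For every $1/8$-valid method $C$ there are a system and a $(2/w)^d$-valid method $C'$ such that $\Pr(C\not\subseteq C')\ge1/4$.*

A method that competes with all others must therefore lose $d\log\frac{n-2}{2d}-O(1)$ in the logarithm of its level. For binary variables and $d\le\sqrt n$, this matches our bound up to a constant factor.

**Proposition 3.11 (The in-degree must be limited).** *Take the full list with $n=d+2$. There is a system of independent variables in which a fault turns a constant $X_r=0$ into $X_r=1$, and yet every $\alpha$-valid method discards an unrelated fair coin with probability at most $\alpha+\binom{N+1}{2}q^{-d}$.*

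The same construction works with one uniform real-valued parent cut into arbitrarily many intervals. Some regularity is thus needed in Theorem 3.9.

## 4 Conclusion

Ordering anomaly scores was proposed as a heuristic with a guarantee for polytrees. With context scores it is valid in every DAG, and the gaps between scores capture, up to an unavoidable logarithmic term, what any valid method can conclude from one anomalous sample.

Our results are theoretical, and their constants are conservative: Algorithm 1 discards nothing until $N+1>K/\alpha$. The comparison is with methods that are valid without parametric assumptions. When linear equations do extend into the tails, the methods of [5, 6] need far fewer samples.

## A Proofs

Sections A.1–A.4 treat the general explanations of Section 3.4, and so also prove Theorem 3.8. For a single root cause take $j=m=1$.

Let $c_a(B)$ be the number of samples that agree with $x^a$ on $B$, so that $c=c_0$. For an explanation $\sigma$ put

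$$\lambda_\sigma(a):=\prod_{i=1}^j\frac{c_a(T_i)}{c_a(F_i)},\qquad\lambda_\sigma:=\lambda_\sigma(0).$$

The score of $\sigma$ is $\log\lambda_\sigma$.

### A.1 Proof of Lemma 2.2

Fix a topological order, list the root causes $r_1,\dots,r_j$ in that order, and set $T_i=F_{i-1}\cup PA_{r_i}$. Let $V_i\supseteq T_i$ be the set of variables preceding $r_i$, and let $V_{j+1}$ contain all variables. The factorisations of $P$ and $\tilde P$ on $V_i$ differ only in the mechanisms of $r_1,\dots,r_{i-1}$. These factors depend only on $y_{F_{i-1}}$, so they cancel when we condition on it. Hence the explanation is correct.

Conversely, given a correct explanation, take a complete DAG with the order $T_1,r_1,T_2\setminus F_1,r_2,\dots$. For each $i$, one kernel for $X_{T_i\setminus F_{i-1}}$ given $X_{F_{i-1}}$ serves both distributions: use whichever conditional is defined, and any distribution if neither is. Factorise these kernels by the chain rule. The resulting CBNs differ only in the mechanisms of the $r_i$, whose parents are $T_i$.

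For the bound on $M$ in Section 3.4, note that an explanation is determined by a sequence of $l\le m+d$ variables, each marked as blamed or not, with the last one blamed. There are at most $\sum_{l=1}^{m+d} n^l2^{l-1}\le(2n)^{m+d}$ such sequences. ∎

### A.2 Proof of Lemma 3.1

We show that $\mathbb E[\Lambda_0/(\bar\Lambda\lambda_\sigma)]\le q^{|F_j|-j}$ for correct $\sigma$. Since $c(\emptyset)=N+1$,

$$\frac{\Lambda_0}{\bar\Lambda\,\lambda_\sigma}=\prod_{i=1}^j\frac{c(F_{i-1})}{c(T_i)}\ \cdot\ \frac{c(F_j)\,\Lambda_0}{\sum_a\Lambda_a}.\tag{1}$$

Let $\mathcal F_i$ be generated by $(x^a_{F_i})_{a=0}^N$, and let $I_i=\{a:x^a_{F_i}=x_{F_i}\}$. Given $\mathcal F_{i-1}$, the samples are independent. Moreover, the vectors $x^a_{T_i}$ with $a\in I_{i-1}$ are identically distributed. This is trivial if $I_{i-1}=\{0\}$. Otherwise both conditionals are almost surely defined, and they agree by correctness.

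By symmetry, for $i\le j$,

$$\mathbb E\Big[\frac{c(F_{i-1})}{c(T_i)}\,\Big|\,\mathcal F_{i-1}\Big]=\mathbb E\Big[\sum_{a\in I_{i-1}}\frac1{c_a(T_i)}\,\Big|\,\mathcal F_{i-1}\Big]\le q^{|T_i\setminus F_{i-1}|},$$

because the sum is the number of distinct values of $x^a_{T_i}$ in $I_{i-1}$. The case $i=j+1$ gives

$$\mathbb E\Big[\frac{c(F_j)\Lambda_0}{\sum_a\Lambda_a}\,\Big|\,\mathcal F_j\Big]=\mathbb E\Big[\frac{\sum_{a\in I_j}\Lambda_a}{\sum_a\Lambda_a}\,\Big|\,\mathcal F_j\Big]\le1 .$$

The $i$th factor of the product in (1) is $\mathcal F_i$-measurable. Taking conditional expectations from right to left proves the claim, since $\sum_{i\le j}|T_i\setminus F_{i-1}|=|F_j|-j$. ∎

### A.3 Proof of Theorem 3.2

Let $\hat P$ be the empirical distribution of all $N+1$ samples. For $\tau=(T_1,r_1,\dots,T_j,r_j)\in\mathcal E$, the chain rule gives

$$\frac1{N+1}\sum_a\lambda_\tau(a)=\sum_{y:\hat P(y)>0}\frac{\hat P(y)}{\prod_{i\le j}\hat P(y_{r_i}\mid y_{T_i})}=\sum_{y:\hat P(y)>0}\ \prod_{i\le j+1}\hat P(y_{T_i}\mid y_{F_{i-1}})\le q^j.$$

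For the inequality, sum from the last block to the first. Each block $T_i\setminus F_{i-1}$ contributes at most $1$, and each $r_i$ at most $q$.

The detector $\Lambda_a=\max_{\tau\in\mathcal E}\lambda_\tau(a)$ therefore has $\bar\Lambda\le Mq^m$. If $\sigma\in\mathcal E$ is correct, then $e^{\Delta_{R(\sigma)}}\le\Lambda_0/\lambda_\sigma$. By Section A.2, the expectation of this ratio is at most $Mq^mq^d=K$. Markov's inequality gives the tail bound. ∎

### A.4 Proof of Theorem 3.5

Let $\sigma\in\mathcal E$ be correct, and let $F^*$ be its last set $F_j$. Define the following functions of $x$, where $T_i,F_i$ are the sets of $\tau\in\mathcal E$:

$$\mu(B):=1+NP(x_B),\qquad \ell_\tau:=\prod_i\frac{\mu(T_i)}{\mu(F_i)},\qquad\rho:=\frac{N+1}{\mu(F^*)}.$$

**Step 1: twin systems.** Put $P':=(NP+\tilde P)/(N+1)$. Then $P\le(1+1/N)P'$, so

$$P^{\otimes N}\le e\,P'^{\otimes N}.\tag{2}$$

For each $\tau\in\mathcal E$, write $P'$ as a CBN in which each blamed variable $r_i$ has parents $T_i$. A complete DAG always permits this. Let $Q_\tau$ be the result of making the blamed mechanisms uniform. Then $\tau$ is correct for $(P',Q_\tau)$. Under $P'^{\otimes N}\otimes Q_\tau$, the method therefore discards $R(\tau)$ with probability at most $\alpha$.

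This is our only use of validity. With a single root cause, $P'$ differs from $P$ only in the mechanism of $r$. It thus factorises over the true DAG, and hence over every Markov equivalent DAG. In the second part of the theorem we can therefore choose all the twins on graphs in $\mathcal G$.

**Step 2: likelihood ratios.** Suppose $\tilde P(x)>0$. Either $P(x_{F^*})=0$, or $P$ and $\tilde P$ have the same conditional given $x_{F^*}$. In both cases

$$\frac{\tilde P(x)}{P'(x)}=\frac{(N+1)\,\tilde P(x_{F^*})}{NP(x_{F^*})+\tilde P(x_{F^*})}\le\rho .\tag{3}$$

The map $z\mapsto(u+z)/(v+z)$ is nondecreasing when $0\le u\le v$. Hence, for every $T$ and $k\notin T$,

$$P'(x_k\mid x_T)\le\frac{NP(x_{T+k})+\tilde P(x_T)}{NP(x_T)+\tilde P(x_T)}\le\frac{\mu(T+k)}{\mu(T)}.\tag{4}$$

It follows that

$$\frac{Q_\tau(x)}{P'(x)}=\prod_i\frac1{q\,P'(x_{r_i}\mid x_{T_i})}\ge q^{-m}\ell_\tau .\tag{5}$$

Together, (3) and (5) give

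$$\tilde P(x)\le q^m\,\frac{\rho}{\ell_\tau}\,Q_\tau(x).\tag{6}$$

**Step 3: the score gap bounds $\rho/\ell_\tau$.** Given $x$, we have $c(B)=1+Z$, where $Z$ is binomial with mean $\mu-1$ and $\mu=\mu(B)\ge1$. Thus $\mathbb E2^Z\le e^{\mu-1}$ and $\mathbb E2^{-Z}\le e^{-(\mu-1)/2}$. Since $L\ge3$, Markov's inequality gives

$$\Pr(c(B)>L\mu\mid x)\le e^{\mu-1}2^{1-L\mu}\le e^{-\mu(L\log2-1)}\le e^{-L/4}.$$

The event $c(B)<\mu/L$ requires $\mu>L$, and in that case

$$\Pr(c(B)<\mu/L\mid x)\le e^{-(\mu-1)/2}2^{\mu/L-1}\le e^{-\mu(1/2-(\log 2)/L)}\le e^{-L/4}.$$

The scores involve at most $2mM$ sets $B$. Outside an event of probability $4mMe^{-L/4}=\delta/2$, we therefore have

$$L^{-2m}\le\lambda_\tau/\ell_\tau\le L^{2m}\qquad\text{for all }\tau\in\mathcal E.\tag{7}$$

Next, let $T_i,F_i$ be the sets of $\sigma$, and put $\theta_i=\tilde P(x_{T_i}\mid x_{F_{i-1}})$. Correctness gives $P(x_{T_i})=\theta_iP(x_{F_{i-1}})$, also when $P(x_{F_{i-1}})=0$. Hence $\mu(F_{i-1})/\mu(T_i)\le1/\theta_i$, and

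$$\frac{\rho}{\ell_\sigma}=\prod_{i\le j}\frac{\mu(F_{i-1})}{\mu(T_i)}\le\prod_{i\le j}\frac1{\theta_i}.$$

Given $x_{F_{i-1}}$, the expectation of $1/\theta_i$ is at most $q^{|T_i\setminus F_{i-1}|}$. The product thus has expectation at most $q^d$. Outside an event of probability $\delta/2$,

$$\rho\le\frac{2q^d}{\delta}\,\ell_\sigma.\tag{8}$$

Suppose (7) and (8) hold and a set $R'$ has $\Delta_{R'}\le t$. Then some $\tau\in\mathcal E$ blaming $R'$ has $\lambda_\sigma\le e^t\lambda_\tau$. Consequently $x$ lies in

$$B_\tau:=\Big\{x:\ \rho/\ell_\tau\le 2q^dL^{4m}e^t/\delta\Big\},$$

a set that does not depend on the normal samples.

**Step 4: change of measure.** By (2), (6) and validity on the twin,

$$\Pr\big(x\in B_\tau,\ R(\tau)\notin C\big)\le e\cdot q^m\cdot\frac{2q^dL^{4m}e^t}{\delta}\cdot\alpha .$$

Summing over the $M$ explanations and adding the two exceptional events gives

$$\Pr\big(\exists R'\notin C:\ \Delta_{R'}\le t\big)\le\delta+\frac{2eKL^{4m}}{\delta}\,\alpha e^t .$$

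For $e^t=\delta^2/(6KL^{4m}\alpha)$, the right-hand side is at most $2\delta$. ∎

### A.5 Proof of Proposition 3.3

Let $\Lambda_a$ be the maximum of $(N+1)/c_a(B)$ over nonempty $B$ with $|B|\le d+2$. There are at most $n^{d+2}$ such sets, and each term has mean at most $q^{d+2}$ over $a$. Lemma 3.1 gives $\mathbb E[\Lambda_0e^{-S_r}]\le n^{d+2}q^{2d+2}$.

Take $(T,k)\in\mathcal E$ with $k\ne r$, and put $W=T+k$. If $r\in T$, then $c(T)\le c(\{r\})\le e^{-g}(N+1)$. If $r\notin T$, then $c(W)\ge e^g\,c(W+r)$. In either case $c(T)/c(W)\le e^{-g}\Lambda_0$. Hence $e^{g+S_k-S_r}\le\Lambda_0e^{-S_r}$ for all $k\ne r$, and Markov's inequality applies. ∎

### A.6 Proof of Corollary 3.4

By Markov's inequality and a union bound, it suffices to show $\mathbb E\,e^{\hat S(x_k)-\hat S(x_r)}\le q$ for each $k\neq r$. Let $\Lambda_a=(N+1)/c_a(\{k\})$, so that $\bar\Lambda\le q$.

If $k$ is not a descendant of $r$, the values $x^a_k$ are i.i.d. Hence $\mathbb E\Lambda_0\le q$, and the claim follows from $\hat S(x_r)\ge0$.

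If $k$ is a descendant, represent the mechanisms with independent noise terms. Then $X_k$ is a fixed function of $X_r$ and the noise terms of the nodes that reach $k$ by a directed path avoiding $r$. No such node is an ancestor of $r$, as it would then have two directed paths to $k$. These noise terms are thus independent of $X_r$ under both $P$ and $\tilde P$. So $(\emptyset,r)$ is correct for the pair $(X_r,X_k)$, and Lemma 3.1 applied to this pair gives the claim. ∎

### A.7 Proof of Corollary 3.6

Statement 3 implies statement 1 by Theorem 3.2.

Assume statement 1, and fix $t$ and $\delta$. The threshold in Theorem 3.5 eventually exceeds $t$, so $\limsup\Pr(\min_{k\ne r}\Delta_k\le t)\le2\delta$. This gives statement 2.

Assume statement 2. Choose $t\to\infty$ so slowly that $\Pr(\min_{k\ne r}\Delta_k>t)\to1$, and set $\alpha=Ke^{-t}$. The output of Algorithm 1 contains the top-scoring variable, so it equals $\{r\}$ on this event. ∎

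### A.8 Proof of Proposition 3.7

Write $P$ as a CBN on a complete DAG with the order $T$, $k$, remaining variables. Let $P''$ be the result of changing the kernel of the remaining variables, at the single value $y$, to $\tilde P(\cdot\mid y)$. The total variation distance between $P^{\otimes N}$ and $P''^{\otimes N}$ is at most $NP(y)$.

In this new system, let a fault force $X_k=y_k$. Its anomalous distribution is at least $P(y_T)\,\tilde P(\cdot\mid y)$. By validity, the method discards $k$ with probability at most $\alpha/P(y_T)$ under $P''^{\otimes N}\otimes\tilde P(\cdot\mid y)$. Adding the total variation distance proves the bound. ∎

### A.9 Proof of Theorem 3.9

Let $b$ be the vector of intervals containing $x$, and let $T=PA_r$. A $\beta$-regular function of at most $d+1$ coordinates varies by a factor of at most $e$ on each cell. Averaging over the cell gives, whenever $P(b_T)>0$,

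$$e^{-1}\,q\,P(b_r\mid b_T)\ \le\ p(x_r\mid x_T)\ \le\ e\,q\,P(b_r\mid b_T).\tag{9}$$

**Validity.** We have $d\tilde P/dP\le\kappa/p(x_r\mid x_T)$. By (9), the law of $b$ under $\tilde P$ is at most $e\kappa\,Q^\circ$, where $Q^\circ(b)=P(b)/(qP(b_r\mid b_T))$. This is a probability distribution, and $(T,r)$ is correct for the rounded $P$ together with $Q^\circ$. Theorem 3.2 for this pair gives $\mathbb E\,e^{\Delta_r}\le e\kappa K$.

**Optimality.** Let $\bar P$ be the distribution in which the mechanism of $r$ is made uniform, and put $P'=(NP+\bar P)/(N+1)$. Sums and marginals preserve regularity constants, while ratios add them. Hence:

- $p(x_r\mid x_T)$ is $\beta/3$-regular;
- the density $p(x)/p(x_r\mid x_T)$ of $\bar P$ and the density $p'$ of $P'$ are $\beta/2$-regular;
- every conditional density of $P'$ is $\beta$-regular.

For $\tau=(U,k)\in\mathcal E$, let $Q_\tau$ have density $p'(x)/p'(x_k\mid x_U)$. The twin $(P',Q_\tau)$ lies in $\mathcal C(\beta,1)\subseteq\mathcal C(\beta,\kappa)$ and has root cause $k$.

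Define $\mu$, $\ell_\tau$ and $\rho$ as in Section A.4, using the rounded variables. By (9) and $q\ge3$, we have $p(x_r\mid x_T)\ge P(b_{T+r})$. Therefore

$$\frac{d\tilde P}{dP'}\le\frac{\kappa\,(N+1)}{Np(x_r\mid x_T)+1}\le\kappa\rho .$$

Inequality (4) holds with $\bar P$ in place of $\tilde P$, and (9) holds for the conditionals of $P'$. So

$$\frac{dQ_\tau}{dP'}\ge\frac1{e\,q\,P'(b_k\mid b_U)}\ge\frac{\ell_\tau}{e\,q}.$$

Thus (6) holds with an extra factor $e\kappa$, and (2) is unchanged. For one root cause, Step 3 uses correctness only through $\tilde P(b_T)=P(b_T)$, which remains true. Step 4 completes the proof. ∎

### A.10 Proof of Proposition 3.10

Under $P$, let $X_k=0$, let $X_r$ be a fair bit, and split the other variables into $d$ blocks of size $w$. If $X_r=0$, they are all zero. If $X_r=1$, each block has exactly one zero, at an independent uniform position.

For a set $T$ with one variable from each block, let $z_T$ be the point with $X_r=1$ and $X_k=0$ whose zeros within the blocks are exactly $T$. Write $P$ as a CBN with $PA_r=T$, and let a fault force $X_r=1$. The anomalous distribution is

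$$\tilde P^{\,T}=\tfrac12\,\delta_{z_T}+\tfrac12\,P(\cdot\mid X_r=1).$$

Its average over the $w^d$ choices of $T$ is $P(\cdot\mid X_r=1)\le2P$. Since $(\emptyset,k)$ is correct for $(P,P)$, there is a $T$ for which $C$ discards $k$ with probability at most $1/4$ on the system $(P,\tilde P^{\,T})$.

For this $T$, take the detector $\Lambda_a=\mathbf 1\{x^a=z_T\}$. Let $C'$ discard $k$ when $\Lambda_0/(\bar\Lambda e^{S_k})\ge w^d$, and never discard anything else. By Lemma 3.1 and Markov's inequality, $C'$ is $(2/w)^d$-valid.

On our system, $S_k=0$ and $\bar\Lambda\to P(z_T)=w^{-d}/2$ as $N\to\infty$, at a rate that does not depend on $T$. The probability that $C'$ discards $k$ therefore tends to $\tilde P^{\,T}(z_T)>1/2$. For large $N$ we get $\Pr(k\in C\setminus C')\ge1/4$. ∎

### A.11 Proof of Proposition 3.11

We hide information in a conditioning variable, as in the hardness proof for conditional independence testing [16]. Let $X_T$ consist of $d$ independent uniform variables, let $X_k$ be an independent fair bit, and let $X_r=0$. The fault sets $X_r=1$.

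For a Boolean function $h$, consider instead the system $X_k=h(X_T)$, $X_r=X_k\oplus h(X_T)$, with a fault that sets $X_k=1-h(X_T)$. Its root cause is $k$, so a valid method discards $k$ with probability at most $\alpha$. This remains true when $h$ is chosen uniformly at random.

If the $N+1$ values $x^a_T$ are distinct, the bits $x^a_k$ are then independent and fair, and $X_r$ equals one exactly in the anomalous sample. The two experiments thus agree outside an event of probability at most $\binom{N+1}2q^{-d}$. ∎
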